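# Nearly Optimal Convergence Rate of the Incremental Subgradient Method without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental subgradient method minimizes a sum of $m$ convex functions by projected subgradient steps on one function at a time. For relative accuracy $1/\kappa$, Nedić and Bertsekas proved that $O(m\kappa^2)$ steps suffice with deterministic cycles, and $O(\kappa^2)$ expected steps with random sampling. We show that most of this gap disappears when the order and the stepsizes are suitably prescribed in advance. The iteration is unchanged, and our estimates hold for its last iterate in every dimension.

With ordinary cycles and one stepsize per cycle, $m^{1/3}\kappa^2+m\kappa$ steps suffice, up to powers of $\log m$. If components may be revisited before a cycle is complete, $m^{o(1)}(\kappa^2+m\kappa)$ steps suffice. Up to the factor $m^{o(1)}$, this is optimal among all deterministic first-order algorithms, and it equals the randomized estimate when $\kappa\ge m$.

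**Keywords:** nondifferentiable optimization, incremental subgradient methods, derandomization, stepsize rules, last iterate.

## 1 Introduction

We study the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in X, \tag{1}$$

with $m\ge2$ convex components $f_i:\Re^n\to\Re$ and a nonempty closed convex set $X$. Starting from $x_0\in X$, the incremental subgradient method iterates

$$x_{t+1}=\mathcal P_X[x_t-\alpha_tg_t],\qquad g_t\in\partial f_{\omega_t}(x_t), \tag{2}$$

where $\mathcal P_X$ is the Euclidean projection. We call the sequence $\{(\omega_t,\alpha_t)\}$ a *schedule*. A schedule is *cyclic* if it consists of cycles of $m$ iterations, each of which processes every component once with a common stepsize. The order may differ between cycles.

Let $C$ bound the norms of the component subgradients, and let $D$ bound the distance from $x_0$ to the optimal set. For a tolerance $\epsilon\le mCD$ on the value of $f$, put

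$$\kappa=mCD/\epsilon .$$

With the best constant stepsizes, the estimates of Nedić and Bertsekas [10, Propositions 2.3 and 3.3] give $O(m\kappa^2)$ iterations for cyclic schedules, and $O(\kappa^2)$ expected iterations for independent uniform indices $\omega_t$. They observe that the order can matter considerably, but that a good order may be hard to find (see also [11]).

To our knowledge, $O(m\kappa^2)$ is still the best published estimate for deterministic schedules. Liu and Zhou [6] obtained a last-iterate estimate of this order; see also the survey [2, Section 3.4]. For cycles that are reshuffled at random, Koren, Livni, Mansour, and Sherman [5] obtained $O(m+m^{1/2}\kappa^2)$ for the average iterate, and Liu and Zhou [7] extended this to the last iterate up to logarithms. For smooth components, Lu, Guo, and De Sa [8] construct favorable orders from observed gradients.

Two lower bounds hold in sufficiently high dimension. A deterministic algorithm using values and subgradients needs $\Omega(\kappa^2)$ evaluations, even if the components are identical (Nemirovski and Yudin [12]). For $\kappa>12$, it also needs $\Omega(m\kappa)$ component evaluations on some problem with $C$-Lipschitz components on a ball of radius $D$ (Woodworth and Srebro [14, Theorem 1]). The method that attains the latter bound in [14] uses exact proximal mappings of the components.

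In this paper we construct deterministic schedules that depend only on $m$, $D/C$, and the length of the run. The first is cyclic, and its last iterate is $\epsilon$-optimal after

$$O\big(m^{1/3}\kappa^2\log^5m+m\kappa\log^3m\big) \tag{3}$$

iterations (Proposition 3.1). The second repeats blocks of components, and requires

$$2^{O(\sqrt{\log m})}\,\big(\kappa^2+m\kappa\big) \tag{4}$$

iterations (Proposition 4.1). Neither schedule uses function values, averaging, or stored subgradients. The constants are large, so the improvement concerns the order of growth in $m$.

The main device is to process the same list of components several times with geometrically *increasing* stepsizes. The movement of the iterates can then be bounded in terms of the same quantity that measures progress toward the optimum. We combine this with orders under which no fixed family of centered subgradients often has large block sums.

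Several ingredients are borrowed. Our comparison of two passes extends the stability argument of Bassily, Feldman, Guzmán, and Talwar [1] to unequal stepsizes; for implicit schemes such comparisons are classical (Kobayashi [4]). Subtracting the gradients at an optimum and estimating their partial sums is familiar from the smooth case (Mishchenko, Khaled, and Richtárik [9]). The orders are selected by the method of conditional expectations (see Raghavan [13]). The last iterate is handled with the moving reference points of Zamani and Glineur [15], which were also used in [6] and [7].

Section 2 develops the estimates common to both schedules. Section 3 treats cyclic schedules, and shows that both the order and the stepsize have to vary. Section 4 proves the estimate (4) and gives its consequences under growth conditions.

## 2 Estimates for Convergence Rate under a Prescribed Schedule

We write $f^*$ for the optimal value and $X^*$ for the optimal set. A prime denotes transposition, and $c$ denotes an absolute constant whose value may change between occurrences. The following assumptions are in force in all our upper bounds.

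**Assumption 2.1:** (Bounded Subgradients). There is a $C>0$ such that $\|g\|\le C$ for all $g\in\partial f_i(x)$, $x\in X$, and $i$.

**Assumption 2.2:** (Initial Distance). There are $x^*\in X^*$ and $D>0$ such that $\|x_0-x^*\|\le D$.

In [10] the subgradient bound is required only along the iterates. Our version holds in the two cases emphasized there, namely compact $X$ and polyhedral components.

Let $d=\lceil\log_2m\rceil$ and $M=2^d$, so that $M<2m$. We add zero components and number the components $0,\dots,M-1$. An iteration with an added component or a zero stepsize does not move the iterate. Such iterations serve only in the analysis, and are neither executed nor counted. By subtracting constants we assume that $f_i(x^*)=0$ for all $i$, so $f^*=0$.

Define

$$\mathcal E=\Big\{e=(e_0,\dots,e_{M-1})\ \Big|\ e_i\in\Re^n,\ \ \sum_ie_i=0,\ \ \sum_i\|e_i\|^2\le MC^2\Big\}.$$

If $z\in X$, $\tilde g_i\in\partial f_i(z)$, and $\tilde g=\sum_i\tilde g_i$, then the *centered subgradients* $e_i=\tilde g_i-\tilde g/M$ form an element of $\mathcal E$. At $x^*$, the optimality condition lets us choose the $\tilde g_i$ so that $\tilde g'(x-x^*)\ge0$ on $X$. Let $e^*$ be the resulting element of $\mathcal E$. The subgradient inequality gives

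$$h_i(x):=f_i(x)-(e_i^*)'(x-x^*)\ge \tilde g'(x-x^*)/M\ge0,\qquad\forall\,x\in X. \tag{5}$$

Each $h_i$ is $3C$-Lipschitz on $X$.

A *round of weight* $a>0$ is a stretch of consecutive iterations in which the stepsizes given to each component add up to $a$. With sums taken over the round, we set

$$u=\frac1{Ma}\sum_t\alpha_tx_t,\qquad H=\sum_t\alpha_th_{\omega_t}(x_t),\qquad Z(e)=\sum_t\alpha_te_{\omega_t}'x_t\quad(e\in\mathcal E). \tag{6}$$

We have $H\ge0$. Since $\sum_t\alpha_te_{\omega_t}=0$, the value $Z(e)$ is unchanged if a fixed vector is subtracted from every $x_t$.

**Proposition 2.1:** Consider a round of weight $a$ that starts at $y$ and ends at $y^+$. Let $z\in X$, and let $\tilde g$ and $e$ be obtained from subgradients at $z$ as above. Then

$$\|y^+-z\|^2\le\|y-z\|^2-2\big(H+Z(e^*)-af(z)\big)+Ma^2C^2, \tag{7}$$

$$H+Z(e^*)-Z(e)\ge a\big(f(z)+\tilde g'(u-z)\big). \tag{8}$$

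**Proof:** By Eq. (5), $\sum_t\alpha_tf_{\omega_t}(x_t)=H+Z(e^*)$. The projection is nonexpansive, so

$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\alpha_t\big(f_{\omega_t}(x_t)-f_{\omega_t}(z)\big)+\alpha_t^2C^2 .$$

Summing and using $\sum_t\alpha_t^2\le Ma^2$ gives Eq. (7). To obtain Eq. (8), multiply $f_{\omega_t}(x_t)\ge f_{\omega_t}(z)+(e_{\omega_t}+\tilde g/M)'(x_t-z)$ by $\alpha_t$ and sum. **Q.E.D.**

Our task is therefore to control the terms $Z(e)$, uniformly over $\mathcal E$.

### 2.1 Processing Orders

A *dyadic interval* is a subset of $\{0,\dots,M-1\}$ of the form $\{k2^r,\dots,(k+1)2^r-1\}$. For a permutation $\pi$ and a dyadic interval $I$, write $e(\pi I)=\sum_{k\in I}e_{\pi(k)}$. Given permutations $\pi_0,\pi_1,\dots$ and a power of two $\ell\le M$, define

$$S_j(e)=MC^2+\sum_{I\text{ dyadic},\ |I|\le\ell}\|e(\pi_jI)\|^2 . \tag{9}$$

**Lemma 2.1:** There is a sequence of permutations $\{\pi_j\}$ of period $M$, computable deterministically in time polynomial in $m$, such that for every $\ell$, every $e\in\mathcal E$, and all $i\ge0$ and $k\ge1$,

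$$\sum_{j=i}^{i+k-1}S_j(e)\le12\,dMC^2(k+\ell). \tag{10}$$

**Proof:** Identify $\{0,\dots,M-1\}$ with the field $\mathbb F$ of $M$ elements, using binary digits as coordinates over $\mathbb F_2$. The dyadic intervals of length $2^r$ are the cosets of the subspace $U_r=\{0,\dots,2^r-1\}$. We let $\pi_j$ be multiplication by an element $\beta_j\ne0$.

For a nonzero linear functional $\chi:\mathbb F\to\mathbb F_2$ and $0\le r\le d$, say that $j$ *hits* $(\chi,r)$ if $\chi$ vanishes on $\beta_jU_r$. As $\beta$ ranges over the nonzero elements, $\chi(\beta\,\cdot)$ ranges once over all nonzero functionals. Hence the fraction of choices of $\beta_j$ that produce a hit is $(M2^{-r}-1)/(M-1)\le2^{-r}$.

Let $\phi_{\chi,r}(i,j)$ count the hits among $i,\dots,j-1$, and define

$$\Psi_j=\sum_{\chi\ne0}\sum_{r=0}^d\sum_{i=0}^j2^{\phi_{\chi,r}(i,j)}(1+2^{-r})^{-(j-i)} .$$

The average of $\Psi_{j+1}$ over the choices of $\beta_j$ is at most $\Psi_j+(M-1)(d+1)$. For $j=0,\dots,M-1$ in turn, choose $\beta_j$ to minimize $\Psi_{j+1}$. This takes polynomial time, and gives $\Psi_j\le(M+1)(M-1)(d+1)\le M^3$ for $j\le M$. Consequently

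$$\phi_{\chi,r}(i,j)\le\tfrac32(j-i)2^{-r}+3d,\qquad0\le i\le j\le M .$$

Extend the sequence periodically. Any $k$ consecutive indices meet at most $k/M+2$ periods, so they contain at most $\frac32k2^{-r}+3d(k/M+2)$ hits of $(\chi,r)$.

Now let $\hat e(\chi)=M^{-1/2}\sum_i(-1)^{\chi(i)}e_i$. Then $\hat e(0)=0$ and $\sum_\chi\|\hat e(\chi)\|^2\le MC^2$. The functions that are constant on the cosets of $\beta_jU_r$ are spanned by the characters $(-1)^\chi$ with $\chi$ vanishing on $\beta_jU_r$. Parseval's identity thus gives

$$\sum_{|I|=2^r}\|e(\pi_jI)\|^2=2^r\sum_{\chi:\ j\text{ hits }(\chi,r)}\|\hat e(\chi)\|^2 .$$

Summing over $j$ and over $2^r\le\ell$, we bound the left side of Eq. (10) by

$$MC^2\Big(k+\tfrac32(d+1)k+6d\ell\,(k/M+2)\Big)\le12\,dMC^2(k+\ell).$$

**Q.E.D.**

### 2.2 Increasing Stepsize Rule within a Round

Fix $b\ge2$ and an integer $L$ with $b^{L-1}\ge M$. Consider a round of weight $a$ associated with one of the orders $\pi_j$; we omit the subscript $j$. Each iteration has an integer *exponent* $p_t\ge0$, and its stepsize is

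$$\alpha_t=\begin{cases}\eta\,b^{-p_t}&\text{if }p_t<L,\\0&\text{if }p_t\ge L,\end{cases} \tag{11}$$

where $0<\eta\le a$.

We describe the round by a rooted tree whose nodes are stretches of consecutive iterations. The root is the round, the leaves are single iterations, and the children of a node partition it. Each node $v$ has a dyadic interval $I_v$, and we require the following.

- **(T1)** The components processed in $v$ are those of $\pi(I_v)$, and each of them receives the same multiset of exponents in $v$.
- **(T2)** If $v$ is not the root, then $|I_v|\le\ell$, and either $|I_v|=M$ or $I_v$ is a proper subset of the interval of its parent.

Let $x(v)$ be the iterate at the start of $v$. For $v$ other than the root, let $o_v=x(v)-x(\text{parent of }v)$, and put

$$\Omega^2=\sum_{v\ne\text{root}}\|o_v\|^2 .$$

A node is a *ladder* if its children form $L+1$ consecutive *passes* with two properties. All stepsizes in the first pass are zero. Each later pass is a copy of the preceding one, with the same components and subtrees, but with every exponent lowered by one. For a ladder $v$, let $\rho_v$ be the largest distance from $x(v)$ to an iterate at the start or end of a child of $v$.

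**Lemma 2.2:** Let $T$ be the number of positive stepsizes in the round.

(a) For all $e\in\mathcal E$,

$$|Z(e)|\le a\,\Omega\sqrt{S(e)} . \tag{12}$$

(b) For every family $\mathcal L$ of pairwise disjoint ladders,

$$\sum_{v\in\mathcal L}\rho_v^2\le L^2\Big(2bH+10\,Ta^2C^2+4a\,\Omega\sqrt{S(e^*)}\Big). \tag{13}$$

**Proof:** (a) Let $a_v$ be the total stepsize that each component of $\pi(I_v)$ receives in $v$. By (T2), nodes sharing an interval of length less than $M$ are disjoint, so their values $a_v$ add up to at most $a$. For the interval of length $M$ we have $e(\pi I)=0$. Therefore

$$\sum_{v\ne\text{root}}a_v^2\|e(\pi I_v)\|^2\le a^2S(e). \tag{14}$$

The vector $x_t-y$ is the sum of the $o_v$ over the nonroot nodes containing $t$. Hence $Z(e)=\sum_{v\ne\text{root}}a_ve(\pi I_v)'o_v$, and the Cauchy–Schwarz inequality gives Eq. (12).

(b) Fix a ladder $v$. For $t$ beyond its first pass, let $t^-$ be the index one pass earlier. Put $\Delta_t=x_t-x_{t^-}$ and $\theta_t=\alpha_t-\alpha_{t^-}\in[0,\alpha_t]$. At the start of the second pass, $\Delta_t=0$.

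Iterations $t$ and $t^-$ process the same component $i=\omega_t$, so

$$g_{t^-}'\Delta_t\le f_i(x_t)-f_i(x_{t^-})\le g_t'\Delta_t .$$

Since $\|\Delta_{t+1}\|\le\|\Delta_t-\alpha_tg_t+\alpha_{t^-}g_{t^-}\|$, we obtain

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+2\theta_t\big(h_i(x_{t^-})-h_i(x_t)\big)-2\theta_t(e_i^*)'\Delta_t+4\alpha_t^2C^2 . \tag{15}$$

We estimate the term containing $h_i$ in three cases.

- If $p_t<L-1$, then $\theta_t\le b\alpha_{t^-}$. By Eq. (5), the term is at most $2b\alpha_{t^-}h_i(x_{t^-})$.
- If $p_t=L-1$, then $\theta_t\le a/M$. The path of the whole round has length at most $MaC$, so the term is at most $2(a/M)(3C)(MaC)=6a^2C^2$.
- If $p_t\ge L$, both stepsizes vanish and the term is zero.

Let $\mathcal N_v$ be the set of nodes strictly below $v$ and outside its first pass. For $w\in\mathcal N_v$, let $w^-$ be the copy of $w$ one pass earlier. Then $\Delta_t$ is the sum of $o_w-o_{w^-}$ over the nodes $w\in\mathcal N_v$ containing $t$. Also, $\theta_t$ depends only on $p_t$. By (T1), it follows that $\sum_{t\in w}\theta_te^*_{\omega_t}=\theta_we^*(\pi I_w)$ for some $\theta_w\in[0,a_w]$.

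Now sum Eq. (15) from the start of the second pass to the end of any child outside the first pass. At that point $\|\Delta\|^2$ is at most

$$2bH_v+10\,T_va^2C^2+2\sum_{w\in\mathcal N_v}a_w\|e^*(\pi I_w)\|\big(\|o_w\|+\|o_{w^-}\|\big), \tag{16}$$

where $H_v$ and $T_v$ are the contributions of $v$ to $H$ and $T$.

All iterates of the first pass equal $x(v)$. Thus the endpoint of any child differs from $x(v)$ by a sum of at most $L$ such vectors $\Delta$, and $\rho_v^2$ is at most $L^2$ times the expression (16). The sets $\mathcal N_v$, $v\in\mathcal L$, are disjoint, and $w\mapsto w^-$ is one-to-one on their union. Summing over $v$, and applying the Cauchy–Schwarz inequality with Eq. (14), gives Eq. (13). **Q.E.D.**

### 2.3 Diminishing Stepsize Rule across Rounds

We now run $J\ge1$ rounds of the kind just described. Round $j=0,\dots,J-1$ uses the order $\pi_j$ and leads from $y_j$ to $y_{j+1}$, where $y_0=x_0$. Given parameters $\Theta\ge1$ and $Q\ge1$, we set

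$$\sigma^2=d\,\Theta M\Big(\frac1J+\frac{\ell}{J^2}\Big)+\frac{Q^2M^2}{J^2}, \tag{17}$$

and we choose the weights $a_j$ by

$$\nu_j=320Q+J-j,\qquad\lambda_j=\frac D{C\sigma}\Big(\frac{\nu_j}{\nu_0}\Big)^4,\qquad a_j=\lambda_j-\lambda_{j+1}. \tag{18}$$

The next proposition reduces the convergence rate to two bounds on a single round.

**Proposition 2.2:** Let $G_j=H_j+\Theta a_j^2S_j(e^*)$. Suppose that for every $j$, and every iterate $x$ of round $j$ including $y_{j+1}$,

$$\Omega_j^2\le\Theta G_j,\qquad\|x-y_j\|^2\le QG_j . \tag{19}$$

Then $f(y_J)-f^*\le c\,CD\sigma$.

**Proof:** Put $\tau_j=a_j/\lambda_j$ and $w_j=1/(\lambda_j\lambda_{j+1})$. We have $\tau_j\le4/\nu_j\le1/2$. Starting from $z_0=x^*$ and $V_0=0$, define

$$z_{j+1}=(1-\tau_j)z_j+\tau_ju_j,\qquad V_{j+1}=(1-\tau_j)V_j+H_j/\lambda_j .$$

Since $1-\tau_j=\lambda_{j+1}/\lambda_j$, induction gives

$$z_j=\frac{\lambda_j}{\lambda_0}x^*+\lambda_j\sum_{k<j}w_ka_ku_k,\qquad V_j=\lambda_j\sum_{k<j}w_kH_k\ge0 .$$

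The first expression is a convex combination, so $z_j\in X$.

Let $e^j$ be centered subgradients at $z_j$, with corresponding $\tilde g\in\partial f(z_j)$. For each $k<j$, apply Eq. (8) to round $k$ with $z=z_j$ and multiply by $\lambda_jw_k$. Add these inequalities to $\lambda_j/\lambda_0$ times the inequality $0\ge f(z_j)+\tilde g'(x^*-z_j)$. The terms with $\tilde g$ cancel, leaving

$$f(z_j)\le V_j+\lambda_j\delta_j,\qquad\delta_j:=\sum_{k<j}w_k\big(|Z_k(e^*)|+|Z_k(e^j)|\big). \tag{20}$$

Let $E_j=V_j+\|y_j-z_j\|^2/(2\lambda_j)$. By Eq. (19), $\|y_{j+1}-u_j\|^2\le4QG_j$. Convexity of the squared norm then yields

$$\frac{\|y_{j+1}-z_{j+1}\|^2}{2\lambda_{j+1}}\le\frac{\|y_{j+1}-z_j\|^2}{2\lambda_j}+\frac{16QG_j}{\nu_j\lambda_j}.$$

Combining this with Eqs. (7) and (20), we obtain

$$E_{j+1}\le E_j+a_j\delta_j+\frac{R_j}{\lambda_j},\qquad R_j:=|Z_j(e^*)|+\frac{Ma_j^2C^2}2+\frac{16QG_j}{\nu_j}.$$

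Moreover, $f$ is $MC$-Lipschitz on $X$, so

$$f(y_J)\le f(z_J)+MC\|y_J-z_J\|\le E_J+\lambda_J\delta_J+\lambda_JM^2C^2/2 .$$

Set $a_J=\lambda_J$, $\bar E=\max_{j\le J}E_j$, and $B=\sum_{j\le J}a_j\delta_j+\sum_{k<J}R_k/\lambda_k$. The preceding relations imply

$$\bar E\le\frac{D^2}{2\lambda_0}+B,\qquad f(y_J)\le\frac{D^2}{2\lambda_0}+B+\frac{\lambda_JM^2C^2}2 . \tag{21}$$

It remains to bound $B$. Because $w_k\sum_{j=k+1}^Ja_j=1/\lambda_k$, we can write

$$B=\sum_{j\le J}a_j\sum_{k<j}w_k\big(|Z_k(e^*)|+|Z_k(e^j)|+R_k\big).$$

Let $\zeta_k=\nu_k/(60\nu_0)$. By Eqs. (12) and (19), $|Z_k(e)|\le\zeta_kG_k+\Theta a_k^2S_k(e)/\zeta_k$ for all $e\in\mathcal E$. Since $S_k\ge MC^2$, it follows that $B\le B_1+B_2$, where

$$B_1=\sum_{k<J}\Big(3\zeta_k+\frac{16Q}{\nu_k}\Big)\frac{H_k}{\lambda_k},\qquad B_2=3\Theta\sum_{j\le J}a_j\sum_{k<j}\frac{w_ka_k^2}{\zeta_k}\big(S_k(e^*)+S_k(e^j)\big).$$

To estimate $B_1$, note that $H_k/\lambda_k=V_{k+1}-V_k+\tau_kV_k$, with $V_0=0$ and $0\le V_k\le\bar E$. For any nonnegative monotone sequence $\{\xi_k\}$, summation by parts gives

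$$\sum_{k<J}\xi_k\frac{H_k}{\lambda_k}\le\bar E\Big(\max_k\xi_k+\sum_{k<J}\xi_k\tau_k\Big).$$

The last factor is at most $5/60$ for $\xi_k=\zeta_k$, and at most $5/(320Q)$ for $\xi_k=1/\nu_k$. Hence $B_1\le\bar E/2$.

To estimate $B_2$, note that $w_ka_k^2/\zeta_k\le2\tau_k^2/\zeta_k\le c\nu_0\nu_k^{-3}$. For each $\xi>0$, the set $\{k<j\mid\nu_k^{-3}>\xi\}$ consists of consecutive integers. Applying Eq. (10) to these sets and integrating over $\xi\in(0,\nu_j^{-3})$, we get for every $e\in\mathcal E$

$$\sum_{k<j}\nu_k^{-3}S_k(e)\le12\,dMC^2\Big(\sum_{k<j}\nu_k^{-3}+\ell\nu_j^{-3}\Big)\le12\,dMC^2(\nu_0+\ell)\,\nu_j^{-3}.$$

Also $a_j\le4\lambda_0\nu_j^3/\nu_0^4$ for $j<J$, so that

$$\sum_{j\le J}a_j\nu_j^{-3}\le\lambda_0(4J+\nu_J)/\nu_0^4\le4\lambda_0/\nu_0^3 .$$

Therefore $B_2\le c\lambda_0C^2d\,\Theta M(\nu_0+\ell)/\nu_0^2\le c\lambda_0C^2\sigma^2$.

Together with the first part of Eq. (21), these estimates give $B\le D^2/(2\lambda_0)+c\lambda_0C^2\sigma^2$. Finally, $\lambda_JM^2\le\lambda_0(320QM/J)^2\le c\lambda_0\sigma^2$. The result follows from the second part of Eq. (21) and $\lambda_0=D/(C\sigma)$. **Q.E.D.**

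## 3 The Incremental Subgradient Method with Cycles

### 3.1 Doubling Stepsize Rule

Let $L=d+1$. In our cyclic schedule, round $j$ consists of $L$ cycles, all in the order $\pi_j(0),\dots,\pi_j(M-1)$, with the stepsizes

$$2^{-d}\eta_j,\quad2^{-d+1}\eta_j,\quad\dots,\quad\eta_j,\qquad\text{where }\ \eta_j=\frac{a_j}{2-2^{-d}} . \tag{22}$$

The weights $a_j$ are given by Eqs. (17)–(18) with

$$\ell=2^{\lceil2d/3\rceil},\qquad\Theta=9L^3M^{1/3},\qquad Q=16L^2 .$$

**Proposition 3.1:** Let Assumptions 2.1 and 2.2 hold, and let the method (2) use the schedule (22) for $K=LJ$ cycles. Then, for any choice of the subgradients $g_t$, the last iterate satisfies

$$f(y_J)-f^*\le c\,mCD\Big(\frac{L^{5/2}}{m^{1/3}\sqrt K}+\frac{L^3}K\Big).$$

**Proof:** We verify Eq. (19) for one round, writing $S=S(e^*)$. Prepend a cycle with zero stepsize. Cut each cycle into consecutive pieces of length $\ell$, which are the children of the root, and bisect these pieces repeatedly. This tree satisfies (T1) and (T2). Its root is a ladder with $b=2$, and $T=LM$. Write $\rho$ for the value of $\rho_v$ at the root, and note that $M^{2/3}\le\ell\le2M^{2/3}$.

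The children of the root contribute at most $(LM/\ell)\rho^2$ to $\Omega^2$. In a cycle with stepsize $\alpha$, there are $M/2^r$ deeper nodes of length $2^r<\ell$, and each has $\|o_v\|\le2^r\alpha C$. Summing over $r$ and over the cycles, we see that the deeper nodes contribute at most $M\ell a^2C^2$. Since $MC^2\le S$,

$$\Omega^2\le LM^{1/3}\rho^2+2M^{2/3}a^2S . \tag{23}$$

In particular,

$$4L^2a\,\Omega\sqrt S\le4L^{5/2}M^{1/6}a\rho\sqrt S+6L^2M^{1/3}a^2S\le\frac{\rho^2}2+(8L^5+6L^2)M^{1/3}a^2S .$$

Substituting this in Eq. (13) gives

$$\rho^2\le8L^2H+(20L^3+16L^5+12L^2)M^{1/3}a^2S\le8L^2G .$$

By Eq. (23), $\Omega^2\le(8L^3+1)M^{1/3}G\le\Theta G$.

Every iterate of the round is within $\rho+\ell aC$ of its starting point, and $(\ell aC)^2\le4M^{1/3}a^2S\le G$. The squared distance is thus at most $(\sqrt8L+1)^2G\le QG$, which proves Eq. (19).

Proposition 2.2 now applies with $\sigma^2\le cL^4(M^{4/3}/J+M^2/J^2)$. Substituting $J=K/L$ and $M<2m$ completes the proof. **Q.E.D.**

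This proves the estimate (3). Apart from logarithms, the coefficient of $\kappa^2$ in the iteration count is $m^{1/3}$, compared with $m$ in [10] and $m^{1/2}$ for random reshuffling in [5] and [7]. For $\kappa\le m^{2/3}$ the count is $m\kappa$ up to logarithms, which no deterministic algorithm can improve, by [14].

### 3.2 Constant Stepsize or Fixed Order

We next show that neither reordering nor varying the stepsize is sufficient by itself. With a constant stepsize $\alpha$, the error level of order $\alpha m^2C^2$ in [10, Proposition 2.3] can occur under every sequence of orders. With a fixed order, the rate $mCD/\sqrt K$ cannot be improved by any stepsizes. Earlier examples for particular orders are given in [11].

**Proposition 3.2:** Let $m\ge4$, and consider a prescribed cyclic schedule with $K\ge1$ cycles.

(a) If the stepsize is a constant $\alpha>0$, then there are a problem satisfying Assumptions 2.1 and 2.2 with $D\le\alpha mC$, and a choice of subgradients, such that

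$$\min_{0\le k\le K}f(x_{mk})-f^*\ge\tfrac14\lfloor m/3\rfloor^2\alpha C^2 .$$

(b) If the order is the same in all cycles, then for any $C$ and $D$ there is a problem satisfying these assumptions such that

$$\min_{0\le k\le K}f(x_{mk})-f^*\ge\frac{\lfloor m/4\rfloor\,CD}{4\sqrt K}.$$

**Proof:** (a) Let $q=\lfloor m/3\rfloor$ and $D=q\alpha C/2$. Append one more cycle, and split each cycle into its first $m-q$ and its last $q$ iterations. This gives windows numbered $p=0,\dots,2K+1$. Each window contains at least $q$ components that are absent from the preceding window. In each window, mark the iterations of $q$ such components.

Let $v_0,\dots,v_{2K+2}$ be the coordinate vectors of $X=\Re^{2K+3}$. Let the points $\xi_{p,0},\dots,\xi_{p,q}$ divide the quarter circle from $Dv_p$ to $Dv_{p+1}$, centered at the origin, into equal arcs. Put

$$g_{p,r}=(\xi_{p,r-1}-\xi_{p,r})/\alpha,\qquad r=1,\dots,q .$$

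Then $\|g_{p,r}\|\le C$. Assign $g_{p,r}$ to the component processed at the $r$th marked iteration of window $p$. Define $f_i(x)$ as the maximum of $0$ and the values $g_{p,r}'x$ over the vectors assigned to $i$. We have $f^*=f(0)=0$.

The only positive coordinate of $g_{p,r}$ is along $v_p$. Hence $g_{p,r}'x\le0$ on the quarter circle of window $k$, unless $p\in\{k,k+1\}$. A component processed in window $k$ occurs there once and is not marked in window $k+1$. On this quarter circle, therefore, $0$ is a subgradient of every unmarked component of window $k$. Also $g_{k,r}'\xi_{k,r-1}>0$, so $g_{k,r}$ is a subgradient of the $r$th marked component at $\xi_{k,r-1}$.

With these choices, the method started at $Dv_0$ follows the points $\xi_{p,r}$, and $x_{mk}=Dv_{2k}$. Thus

$$f(x_{mk})\ge\sum_{r=1}^qg_{2k,r}'(Dv_{2k})=D^2/\alpha=q^2\alpha C^2/4 .$$

(b) By rescaling the functions and stepsizes, assume that $C=\sqrt2$. Let $q=\lfloor m/4\rfloor$ and $\gamma=(2K)^{-1/2}$. Take $X=\{(\xi,\zeta)\mid\xi\ge0,\ \zeta\ge0\}$ and $x_0=(D,0)$. In processing order, let the first $q$ components be $-\zeta$, the next $q$ be $\max\{0,\gamma\xi-\zeta\}$, the next $2q$ be $\zeta$, and the rest be zero. Then $f=q\max\{\zeta,\gamma\xi\}$, which is minimized at the origin.

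Consider a cycle with stepsize $\alpha$ that starts at $(\xi,0)$. The first group raises $\zeta$ to $q\alpha$. If $q\alpha>\gamma\xi$, the second group has no effect. Otherwise it lowers $\xi$ by at most $q\alpha\gamma\le\gamma^2\xi$. In both cases $\zeta\le2q\alpha$ afterward, and the third group returns $\zeta$ to zero. So at the end of each of the $K$ cycles, $\xi\ge(1-\gamma^2)^KD\ge D/2$ and $f\ge q\gamma D/2$, which is the stated bound. **Q.E.D.**

## 4 The Incremental Subgradient Method with Nested Cycles

The factor $m^{1/3}$ in Section 3 arises because the movement within a piece of length $\ell$ is bounded only through its path length. Like the randomized method of [10], we now allow a component to recur before all the others have been processed. This lets us use ladders on short blocks as well.

### 4.1 Nested Stepsize Rule

Let

$$s=\lceil\sqrt d\,\rceil,\qquad b=2^s,\qquad L=s+1,\qquad\Gamma=L^6b^4 .$$

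Then $b^{L-1}\ge M$ and $\Gamma=2^{O(\sqrt{\log m})}$. Given an order $\pi$, we define a list of iterations $W_r(I,p)$ for $0\le r\le s$, an integer $p\ge0$, and a dyadic interval $I$ of length $\min\{b^r,M\}$.

**Nested Schedule**

**Step 0** (*Single component*) The list $W_0(\{k\},p)$ is one iteration, with component $\pi(k)$ and exponent $p$.

**Step 1** (*Repetition of a block*) For $r\ge1$, split $I$ into consecutive intervals $I_1,\dots,I_q$ of length $\min\{b^{r-1},M\}$, so that $q\le b$. The list $W_r(I,p)$ is the concatenation, for $k=L,L-1,\dots,0$, of the passes

$$W_{r-1}(I_1,p+k),\ \dots,\ W_{r-1}(I_q,p+k).$$

**Step 2** (*Rounds*) Round $j$ is $W_s(\{0,\dots,M-1\},0)$ with the order $\pi_j$. Its stepsizes are given by Eq. (11), with $\eta$ scaled so that the round has weight $a_j$. The weights are given by Eqs. (17)–(18) with

$$\ell=M,\qquad\Theta=4b^2L^4,\qquad Q=4s\Theta .$$

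In a round, each component occurs once for every $(k_1,\dots,k_s)\in\{0,\dots,L\}^s$, with exponent $k_1+\dots+k_s$. So all components receive the same total stepsize, and this total is at least $\eta$. The stepsize is positive exactly when $k_1+\dots+k_s\le s$, which happens $\binom{2s}s\le b^2$ times. Thus $J$ rounds execute

$$N=m\binom{2s}sJ\le mb^2J \tag{24}$$

iterations.

**Proposition 4.1:** Let Assumptions 2.1 and 2.2 hold, and let the method (2) use $J$ rounds of the nested schedule. Then, for any choice of the subgradients $g_t$, the last iterate satisfies

$$f(y_J)-f^*\le c\,mCD\left(\sqrt{\frac\Gamma N}+\frac{\Gamma m}N\right). \tag{25}$$

In particular, for $\kappa=mCD/\epsilon\ge1$, a suitable $J$ gives $f(y_J)\le f^*+\epsilon$ with $N\le c\,\Gamma(\kappa^2+m\kappa)$.

**Proof:** Consider one round, and write $S=S(e^*)$. The occurrences of the lists $W_r$ form a tree of depth $s$ that satisfies (T1) and (T2). Every node that is not a leaf is a ladder, and $T\le Mb^2$.

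A ladder $v$ has at most $bL$ children outside its first pass, and the children $w$ in its first pass have $o_w=0$. Hence $\Omega^2\le bL\sum_v\rho_v^2$, where the sum is over all ladders. The ladders at any given depth are disjoint, so Eq. (13) applies at each of the $s$ depths. With $A=bL^4$, and using $MC^2\le S$, we obtain

$$\Omega^2\le A\big(2bH+10b^2a^2S+4a\,\Omega\sqrt S\big).$$

Since $4Aa\,\Omega\sqrt S\le\Omega^2/2+8A^2a^2S$ and $\Theta=4Ab$, it follows that

$$\Omega^2\le4AbH+(20Ab^2+16A^2)a^2S\le\Theta H+\Theta^2a^2S=\Theta G .$$

The iterate at the start of a leaf differs from the starting point of the round by a sum of $s$ vectors $o_v$. Its distance from that point is therefore at most $\sqrt s\,\Omega$. The final step of the round adds at most $aC\le\sqrt G$. All squared distances in Eq. (19) are thus at most $4s\Theta G=QG$.

Proposition 2.2 applies. Since $d\le L^2$, Eqs. (17) and (24) give

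$$\sigma^2\le c\Big(\frac{L^6b^2m}J+\frac{L^{10}b^4m^2}{J^2}\Big)\le c\,m^2\Big(\frac\Gamma N+\frac{\Gamma^2m^2}{N^2}\Big),$$

which proves Eq. (25). The last assertion follows because rounding $N$ up to a whole number of rounds adds at most $mb^2\le\Gamma m$ iterations. **Q.E.D.**

For $\kappa\ge m$, Proposition 4.1 requires $O(\Gamma\kappa^2)$ iterations. The factor $m$ that separates Propositions 2.3 and 3.3 of [10] is thereby replaced by $\Gamma=m^{o(1)}$. For every $\kappa>12$, the count is within a factor $O(\Gamma)$ of the lower bound $\Omega(\kappa^2+m\kappa)$ from [12] and [14]. We do not know whether $\Gamma$ can be replaced by a constant for the iteration (2), or whether the exponent $1/3$ is the best possible for cyclic schedules.

### 4.2 Stepsize Rule under a Growth Condition

Since Proposition 4.1 concerns the last iterate, several of its schedules can be run in succession without altering the iteration (2). We combine this with the standard technique of halving the distance in stages (see, e.g., Johnstone and Moulin [3]).

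**Proposition 4.2:** Let Assumptions 2.1 and 2.2 hold, and let $\mu>0$ be known. In each of the following cases there is a deterministic schedule of $N$ iterations whose last iterate is within distance $\delta$ of $X^*$.

(a) If $f(x)-f^*\ge\mu\,dist(x,X^*)$ on $X$ and $0<\delta<D$, then

$$N\le c\,\Gamma(\bar\kappa^2+m\bar\kappa)\lceil\log_2(D/\delta)\rceil,\qquad\bar\kappa=\max\{1,mC/\mu\}.$$

(b) If $f(x)-f^*\ge\mu\big(dist(x,X^*)\big)^2$ on $X$ and $0<\delta<mC/\mu$, then

$$N\le c\,\Gamma(\bar\kappa^2+m\bar\kappa),\qquad\bar\kappa=mC/(\mu\delta).$$

**Proof:** In case (b), the Lipschitz property of $f$ gives $dist(x_0,X^*)\le mC/\mu$, so we take $D=mC/\mu$. Let $D_k=2^{-k}D$. At stage $k$, apply Proposition 4.1 with the distance bound $D_k$, using the tolerance $\mu D_{k+1}$ in case (a) and $\mu D_{k+1}^2$ in case (b). By the growth condition, the stage ends within distance $D_{k+1}$ of $X^*$. We stop as soon as $D_{k+1}\le\delta$.

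In case (a), there are $\lceil\log_2(D/\delta)\rceil$ stages, and $\kappa=2\bar\kappa$ suffices in each. In case (b), stage $k$ has $\kappa=4mC/(\mu D_k)$. These values start at $4$, double at each stage, and do not exceed $4\bar\kappa$. Adding the iteration counts gives both estimates. **Q.E.D.**

The corresponding deterministic estimates in [10] are of order $m\bar\kappa^2\log(D/\delta)$ in case (a) and $m\bar\kappa^2$ in case (b). They come from Proposition 2.11(a) of that paper, which uses $f^*$ instead of $\mu$, and from its Proposition 2.8. For $\bar\kappa\ge m$, part (b) matches the randomized estimate of [10, Proposition 3.6] up to a factor $O(\Gamma)$.
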